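# SHARP CONVERGENCE EXPONENTS FOR RELAXED FARTHEST PROJECTIONS ONTO HYPERPLANES, WITH APPLICATIONS TO GREEDY EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxed projections onto the farthest member of a family of hyperplanes through the origin of a Hilbert space, that is, matching pursuit with shrinkage. The starting point lies in the closed convex hull of the unit normals, and rates are worst-case over all families. For every constant relaxation $\gamma\in(0,2)$ we characterize the convergence exponent $\alpha(\gamma)$ by an extremal problem for positive definite functions. The exponent is given by the Sil'nichenko–Nelson–Temlyakov equation when $\gamma\ge 3/4$, and is strictly better when $\gamma\le 2/3$. As $\gamma\to0$ it tends to a constant $\alpha(0)\in(0.338,0.348)$. With worst-case tie-breaking, no deterministic rule that computes its real step sizes from the starting point and the selected normals has an exponent above $\alpha(0)$. Thus $\alpha(0)$, and not $1/2$, is the optimal exponent of such greedy expansions.

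*2020 Mathematics Subject Classification.* 41A25, 41A65, 47J25, 42A82.

*Key words and phrases.* Farthest projection, matching pursuit, shrinkage, greedy expansion, positive definite function.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space. A *dictionary* is a set $\mathcal D=-\mathcal D$ of unit vectors, $A_1(\mathcal D)$ is its closed convex hull, and $S_g$ is the projection onto $g^\perp$. The letters $C$ and $\kappa$ stand for positive constants that may change from line to line.

Anh, Gibali and Truong [1] solve a variational inequality for an operator $F$ over the common fixed points of mappings $S_i$. Their central step forms all candidates $(1-\gamma)x+\gamma S_i(x)$ in parallel and keeps the one farthest from $x$. Their theorem needs a strongly monotone $F$ and relaxations bounded away from zero, and it gives no rate. Yet their image recovery model sets $F=0$, and their experiments use very small, varying relaxations. This raises two questions: what does the farthest rule achieve by itself, and how should its relaxations be chosen?

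We answer them for the mappings $S_g$, with $F=0$ and no inertia. The step then reads

$$g_k\in\operatorname*{argmax}_{g\in\mathcal D}\langle x^k,g\rangle,\qquad d_k=\langle x^k,g_k\rangle,\qquad x^{k+1}=x^k-c_kg_k,\tag{1.1}$$

where the relaxation $\gamma_k$ corresponds to $c_k=\gamma_kd_k$. A choice of step sizes *guarantees the exponent* $\alpha$ if $\|x^n\|\le Cn^{-\alpha}$ for all $n\ge1$, all $\mathbb H$ and $\mathcal D$, all $x^0\in A_1(\mathcal D)$ and all choices of maximizers.

**Problem 1.** For $c_k=\gamma d_k$ with $\gamma\in(0,2)$, find the supremum of the guaranteed exponents.

This problem covers several classical methods.

1. **Remotest projections.** For closed subspaces $L_i$, take the unit vectors of all the $L_i^\perp$ as $\mathcal D$. Then (1.1) is the relaxed projection onto the farthest $L_i$ [3, 14].
2. **Matching pursuit.** For $\gamma=1$, $x^n$ is the residual of matching pursuit, also called the pure greedy algorithm [6, 10].
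3. **Boosting with shrinkage.** For $\gamma<1$, (1.1) is least-squares boosting with learning rate $\gamma$ [5].

For $\gamma=1$, DeVore and Temlyakov [4] obtained the exponent $1/6$, Konyagin and Temlyakov [8] obtained $11/62$, and Sil'nichenko [13] obtained $0.182\ldots$. After work of Livshits [9], Klusowski and Siegel [7] proved that the last exponent is sharp.

Nelson and Temlyakov [11] extended Sil'nichenko's estimate to $\gamma<1$; see also [7]. In our notation it gives the exponent $\alpha_S(\gamma)=\mu/2$, where $\mu$ is the smallest positive root of

$$M_S(\mu):=\frac{\mu}{1-\mu}\left(2e^{-\mu\tau}\cosh\tau-1\right)=1-\frac\gamma2,\qquad \tau=\operatorname{artanh}\mu .\tag{1.2}$$

This exponent tends to $0.305\ldots$ as $\gamma\to0$. To our knowledge, the sharp exponent was not known for any $\gamma\ne1$.

The iteration (1.1) produces a *greedy expansion* $x^0\sim\sum c_kg_k$. Methods that rescale earlier coefficients attain the exponent $1/2$ [2, 4], but they do not produce a series. Nelson and Temlyakov [11] asked for the best possible rate of greedy expansions. We consider the following form of their question.

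**Problem 2.** Find the supremum of the exponents guaranteed by (1.1) when $c_k\in\mathbb R$ may be any function of $x^0,g_0,\dots,g_k$.

We solve both problems in terms of one function $\alpha(\gamma)$, $0\le\gamma<2$, defined in (2.2). *First*, the answer to Problem 1 is $\alpha(\gamma)$ (Theorem 3.5). It equals $\alpha_S(\gamma)$ for $\gamma\ge3/4$, but exceeds it for $\gamma\le2/3$ (Theorem 4.1). *Second*, the answer to Problem 2 is

$$\alpha(0)=\lim_{\gamma\downarrow0}\alpha(\gamma),\qquad 0.338<\alpha(0)<0.348$$

(Theorems 3.6 and 4.1). So small constant relaxations approach the best exponent available to adaptive, long or negative steps.

We use three earlier ideas: Sil'nichenko's comparison of residuals at different times, the self-similar worst cases of [7, 9], and the resisting oracle of [12]. The main new observation is that, when time is measured by $\sum c_k$, the greedy inequalities are convex constraints on the Gram kernel of the residuals. They can therefore be averaged over dilations of time.

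Section 2 develops the resulting extremal problem, Section 3 proves the rates, and Section 4 evaluates the exponents.

## 2. Preliminaries

By Bochner's theorem, a real, even, continuous function is positive definite if and only if it has the form $K(t)=\int\cos(\xi t)\,d\sigma(\xi)$ with a finite measure $\sigma\ge0$, its spectral measure.

**Definition 2.1.** For $0<\mu<1$, let $\mathcal K_\mu$ be the set of real, even, locally Lipschitz, positive definite functions $K$ such that $e^{\mu t}K(t)\to0$ as $t\to+\infty$ and whose *profile*

$$\varphi(t):=e^t\big(K'(t)+\mu K(t)\big)\quad\text{satisfies}\quad|\varphi|\le1\ \text{ a.e. on }\mathbb R.\tag{2.1}$$

For $0\le\gamma<2$ put

$$M(\mu)=\max_{K\in\mathcal K_\mu}\mu K(0),\qquad \mu(\gamma)=\min\{\mu:M(\mu)\ge1-\gamma/2\},\qquad\alpha(\gamma)=\frac{\mu(\gamma)}2.\tag{2.2}$$

The next two lemmas show that these extrema exist.

**Lemma 2.2.** *Let $K\in\mathcal K_\mu$.*

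(i) *$|K(t)|\le e^{-t}/(1-\mu)$, and $\Delta(t):=e^{-t}/(1-\mu)-K(t)$ is nonincreasing.*

(ii) *$\mu K(0)\le1$. If equality holds, then $K\in C^2$ and $K''(0)=-1$.*

(iii) *If $\mu_j\to\mu$ and $K_j\in\mathcal K_{\mu_j}$, then a subsequence converges locally uniformly to a member of $\mathcal K_\mu$.*

*Proof.* (i) We have $e^{\mu t}K(t)=-\int_t^\infty e^{-(1-\mu)y}\varphi(y)\,dy$. This gives the bound, and shows that $e^{\mu t}\Delta(t)$ is nonnegative and nonincreasing.

(ii) Adding the bounds on $K'+\mu K$ at $t$ and $-t$ gives $\mu K(t)\le\cosh t$. If $\mu K(0)=1$, then $K'(t)\le e^{-t}-\mu K(t)=O(|t|)$ near $0$, so $K(0)-K(t)=O(t^2)$. Hence $\sigma$ has a finite second moment and $K\in C^2$. Since $\varphi$ is maximal at $0$, we get $0=\varphi'(0)=1+K''(0)$.

(iii) Apply the Arzelà–Ascoli theorem. The integrated form of (2.1) and the bound in (i) pass to the limit. $\square$

**Lemma 2.3.** *$M(\mu)=1$ for some $\mu<0.696$.*

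*Proof.* Let $\omega=1.27$, $T=\pi/\omega$, and let $h(t)=\cos\omega t$ on $[-T/2,T/2]$, with $h=0$ elsewhere. Then $H=h*h$ is positive definite and log-concave. Put $K_0=H*\frac12e^{-|\cdot|}$, so that $K_0-K_0''=H$ and $K_0(t)=Qe^{-t}$ for $t\ge T$. With $w=\omega^2/(1+\omega^2)^2$, integration gives

$$\begin{aligned}N&:=H(0)=T/2=1.2368\ldots,\\ P&:=K_0(0)=N/(1+\omega^2)+w(1+e^{-T})=0.7295\ldots,\\ Q&=w(1+\cosh T)=1.6478\ldots\end{aligned}$$

Set $K=K_0/(N-P)$ and $\mu=(N-P)/P=0.6954\ldots$. Then $\mu K(0)=1$ and $K''(0)=-1$, so $|K'(t)|\le|t|$. For $t\le0$ this yields $|\varphi(t)|\le e^t(1-t)\le1$. For $t\ge0$,

$$(N-P)e^{-t}\varphi'(t)=(1+\mu)\int_0^\infty e^{-y}H(t+y)\,dy-H(t).$$

The right side vanishes at $t=0$. It is nonpositive for $t\ge0$, because log-concavity gives $H(t+y)H(0)\le H(t)H(y)$. Thus $\varphi$ decreases from $1$ to $-(1-\mu)Q/(N-P)=-0.989\ldots$, and $K\in\mathcal K_\mu$. $\square$

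By Lemma 2.2, $M$ is attained, upper semicontinuous and at most $\mu/(1-\mu)$. So $\mu(\gamma)$ is well defined and nonincreasing, and

$$0<\mu(\gamma)\le\mu(0)<0.696,\qquad\lim_{\gamma\downarrow0}\mu(\gamma)=\mu(0).\tag{2.3}$$

The lower bounds need smooth kernels with some slack.

**Lemma 2.4.** *Let $\mu\le0.7$, $K\in\mathcal K_\mu$ and $m=\mu K(0)>0$. There are $\mu_2$ arbitrarily close to $\mu$ and smooth $K_2\in\mathcal K_{\mu_2}$, with profile $\varphi_2$, such that:*

(a) *if $m<1$, then $\mu_2K_2(0)>m$;*

(b) *if $m=1$, then $\varphi_2(0)=1$, $|\varphi_2(t)|\le e^{-\kappa t^2}$ and $|K_2(t)|\le Ce^{-\kappa t^2}$.*

*Proof.* Put $a=1+4\mu/5$. We claim that

$$|a-t|\,e^t|K(t)|\le\frac a\mu+\frac45t+\frac25t^2\qquad(t\in\mathbb R).\tag{2.4}$$

For $t\le a$ we use $|K|\le1/\mu$. If $t\le0$, then $(a-t)e^t\le1+(a-1)(1+t+t^2/2)$. If $0\le t\le a$, then $(a-t)e^t\le a+(a-1)t$ by concavity. For $t\ge a$, Lemma 2.2(i) bounds the left side by $\frac{10}3(t-1)\le\frac{10}7+\frac45t+\frac25t^2$. This proves (2.4).

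For small $\delta>0$ let $\tilde K(t)=K(t)e^{-\delta t^2/2}$, $\tilde\mu=\mu+a\delta$ and $\nu=1-4\mu\delta/(5\tilde\mu)$. By (2.4) and $1+y\le e^y$,

$$|\tilde K'+\tilde\mu\tilde K|\le e^{-t-\delta t^2/2}\Big[\frac{\tilde\mu}\mu+\delta\Big(\frac45t+\frac25t^2\Big)\Big]\le\frac{\tilde\mu}\mu e^{-\nu t-\delta t^2/10}.$$

Put $\mu_1=\tilde\mu/\nu$ and $K_1(t)=(\mu/\mu_1)\tilde K(t/\nu)$. Then $K_1\in\mathcal K_{\mu_1}$, $\mu_1K_1(0)=m$, and its profile satisfies $|\varphi_1|\le e^{-\delta t^2/10}$. Fix $\delta$, and let $\chi_\eta$ be an even, smooth, positive definite probability density supported in $[-\eta,\eta]$.

(a) Now (2.4) is strict at $t=0$, so $\|\varphi_1\|_\infty<1$. The profile of $K_1*\chi_\eta$ is bounded by $e^\eta\|\varphi_1\|_\infty$, and its value at $0$ satisfies $(K_1*\chi_\eta)(0)\to K_1(0)$. Take $\mu_2=\mu_1$, $\eta$ small, and a suitable multiple of this kernel.

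(b) Let $K_2=\lambda_\eta K_1*\chi_\eta$, normalized by $K_2''(0)=-1$, and let $\mu_2=1/K_2(0)$. By Lemma 2.2(ii), $\lambda_\eta\to1$ and $\mu_2\to\mu_1$ as $\eta\to0$. The spectral measures satisfy $\sigma_2\le\lambda_\eta\sigma_1$. The functions

$$W_j(t):=K_j'(t)+t=\int\xi(\xi t-\sin\xi t)\,d\sigma_j(\xi)$$

therefore have the sign of $t$, and $|W_2|\le\lambda_\eta|W_1|=o(|t|)$. Hence, uniformly for small $\eta$,

$$\varphi_j(t)=1-\tfrac{1+\mu_j}2t^2+e^tW_j(t)+o(t^2)\qquad(t\to0).$$

Comparing $j=2$ with $j=1$, we find $t_*>0$ such that $0\le\varphi_2(t)\le1-\delta t^2/20$ for $|t|\le t_*$ and all small $\eta$.

For $|t|\ge t_*$ we use $e^t|K_1(t)|\le Ce^{-\delta t^2/10}$ and the bound on $\varphi_1$. As $\eta\to0$ they give

$$|\varphi_2(t)|\le(1+o(1))e^{-\delta(|t|-\eta)^2/10}\le e^{-\delta t^2/20}.$$

The Gaussian decay of $K_2$ is inherited from $K_1$. $\square$

A kernel $K\in\mathcal K_\mu$ defines a curve $R$ in a separable Hilbert space by $\langle R(t),R(s)\rangle=e^{-\mu(t+s)}K(s-t)$. Differentiation gives

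$$\langle R(t)-R(t'),R(s)\rangle=e^{-(1+\mu)s}\int_t^{t'}\varphi(s-y)e^{(1-\mu)y}\,dy.\tag{2.5}$$

Conversely, averaging a curve over dilations produces a kernel.

**Lemma 2.5.** *Let $Y:[0,\infty)\to\mathbb H$ and $d:[0,\infty)\to[0,\infty)$ be Lipschitz with compact support. Suppose that $Y(0)=0$ and $|\langle Y'(b'),Y(b)\rangle|\le d(b)$ for all $b$ and almost all $b'$. Then, with $p=2\mu/(1-\mu)$,*

$$\int_0^\infty\big(-\langle Y'(b),Y(b)\rangle-M(\mu)d(b)\big)b^p\,db\le0.\tag{2.6}$$

*Proof.* Put $X(s)=e^{\mu s}Y(e^{(1-\mu)s})$ and $K(t)=\int\langle X(s-t),X(s)\rangle\,ds$. This function is even and positive definite. Since $\|X(s)\|\le Ce^s$ and $X$ vanishes for large $s$, we have $K(t)=O(e^{-t})$.

From $\mu X(s)-X'(s)=-(1-\mu)e^sY'(e^{(1-\mu)s})$ we get

$$|K'(t)+\mu K(t)|\le(1-\mu)e^{-t}\int e^{(1+\mu)s}d(e^{(1-\mu)s})\,ds=e^{-t}\int d(b)b^p\,db.$$

Hence $\mu K(0)\le M(\mu)\int d(b)b^p\,db$. Finally,

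$$\mu K(0)=\frac p2\int\|Y\|^2b^{p-1}db=-\int\langle Y',Y\rangle b^p\,db.\qquad\square$$

For Problem 2 we need a polygonal curve whose corners may be taken slightly early.

**Lemma 2.6.** *Let $\mu'>\mu(0)$. There are $0<q<1<\Lambda$, $\delta\in(0,\frac12)$ and vectors $V_0,V_1,\dots$ such that $\Theta:=\Lambda/q$ satisfies $q\ge\Theta^{-\mu'}$ and the following holds. Given $0\le\delta_i\le\delta\Theta^{-2i}$, put*

$$v_0=V_0,\qquad v_{i+1}=V_{i+1}+\delta_i(v_i-V_{i+1}).$$

*Then there are $\ell_i\asymp\Lambda^i$, depending only on $\delta_0,\dots,\delta_{i-1}$, such that the vectors $G_i=(v_i-V_{i+1})/\ell_i$ have nonincreasing norms, and every $v\in[v_i,v_{i+1}]$ satisfies, with $d=\langle v,G_i\rangle$,*

$$\begin{gathered}|\langle v,G_j\rangle|\le d\quad(j\ge0),\qquad\langle v,G_{i-1}\rangle\ge d/2\quad(\text{if }i\ge1),\\ d\asymp\Lambda^i\Theta^{-2i},\qquad|\langle v,v_0\rangle|\le Cd,\qquad\|v\|\ge\kappa q^i.\end{gathered}\tag{2.7}$$

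*The constants do not depend on the $\delta_i$.*

*Proof.* Take $K$ and $\varphi$ from Lemma 2.4(b), with a parameter $\mu<\mu'$. Then $\varphi(t)=1-At^2+O(|t|^3)$ for some $A>0$. For small $h>0$ put $V_i=R(ih)$ and $q=e^{-\mu h}$.

Let $\Phi_l$ be the mean of $\varphi(lh-y)$ over $y\in[0,h]$ with weight $e^{(1-\mu)y}$. Both $\Phi_0$ and $\Phi_1$ equal $1-Ah^2/3+O(h^3)$, so $e^\theta\Phi_1=\Phi_0$ for some $\theta=O(h^3)$. Put $\Lambda=e^{(1-\mu)h+\theta}$. Then $\Theta=e^{h+\theta}$, so $q\ge\Theta^{-\mu'}$ for small $h$. By (2.5),

$$\Lambda^{-j}\langle V_i,V_j-V_{j+1}\rangle=D_i\Psi_{i-j},\qquad\Psi_l=\frac{e^{\theta l}\Phi_l}{\Phi_0},\qquad D_i=D_0\Lambda^i\Theta^{-2i}>0.$$

Here $\Psi_0=\Psi_1=1$, and $\Psi_2\ge3/4$ for small $h$.

Choose $t_*>0$ with $|\varphi(t)|\le e^{-At^2/2}$ on $[-t_*,t_*]$. For $l\ne0,1$, the interval $[(l-1)h,lh]$ has distance at least $h\max(1,|l|/2)$ from $0$. For small $h$ we thus have $e^{\theta l}|\Phi_l|\le e^{-2Ah^2/5}$ if $|l|h\le t_*$, and $e^{\theta l}|\Phi_l|\le e^{-\kappa t_*^2/8}$ otherwise. Fix $h$ so small that

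$$\sup_{l\ne0,1}|\Psi_l|<1.\tag{2.8}$$

The Gaussian decay of $K$ gives $|\langle V_i,V_j\rangle|\le C\Lambda^jD_i$ for all $i,j$. The point $v_i$ is a convex combination of $V_0,\dots,V_i$ in which $V_{i-l}$ has weight at most $\delta_{i-1}\cdots\delta_{i-l}$. For small $\delta$, summing geometric series gives

$$\Lambda^{-j}\langle v_i,v_j-V_{j+1}\rangle=D_i\big(\Psi_{i-j}+O(\delta\Theta^{-2\min(i,j)})\big).$$

Put $\ell_0=1$ and define $\ell_i$ by $\langle v_i,G_i\rangle=\langle v_i,G_{i-1}\rangle$. Then $\ell_i/\ell_{i-1}=\Lambda(1+O(\delta\Theta^{-2i}))$, so $\ell_i=(1+O(\delta))\Lambda^i$. It follows that

$$\langle v_i,G_j\rangle=D_i(\Psi_{i-j}+O(\delta)),\qquad\|G_i\|=(1+O(\delta))\Theta^{-i}\|V_0-V_1\|.$$

For small $\delta$ the norms decrease, and by (2.8) the first four relations in (2.7) hold at $v_i$ and $v_{i+1}$. They hold on the segment by convexity. The last one follows from $\|v\|\ge d/\|G_i\|$. $\square$

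## 3. Main results

**Algorithm 3.1.** *Choose a dictionary $\mathcal D$ and a point $x^0$.*

**Step 1.** Select $g_k\in\mathcal D$ maximizing $\langle x^k,g\rangle$, and let $d_k$ be the maximum.

**Step 2.** Choose $c_k$ and set $x^{k+1}=x^k-c_kg_k$. Increase $k$ and repeat.

Any sequence produced in this way is called a *run*. In particular, the maxima are attained along a run. We consider two kinds of step sizes.

**Condition 3.2.** $c_k=\gamma d_k$ for a fixed $\gamma\in(0,2)$.

**Condition 3.3.** $c_k=\mathcal C_k(x^0,g_0,\dots,g_k)$ for given real-valued functions $\mathcal C_k$, called a *rule*.

In the lower bounds, the following observation places the starting point in $A_1(\mathcal D)$.

**Lemma 3.4.** *Suppose that a run satisfies $|\langle x^k,x^0\rangle|\le Cd_k$ for all $k$, and that a unit vector $e$ is orthogonal to all $x^k$. Let $0<\varepsilon<1/\max(C,\|x^0\|)$. Then $(\varepsilon x^k)$ is a run, with the same $g_k$, for an enlarged dictionary whose convex hull contains $\varepsilon x^0$.*

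*Proof.* Add the vectors $\varepsilon x^0\pm(1-\varepsilon^2\|x^0\|^2)^{1/2}e$ and their negatives. $\square$

**Theorem 3.5.** *Assume Condition 3.2.*

(a) *If $0<\alpha<\alpha(\gamma)$, then every run with $x^0\in A_1(\mathcal D)$ satisfies $\|x^n\|\le C(\alpha,\gamma)n^{-\alpha}$ for $n\ge1$.*

(b) *If $\alpha>\alpha(\gamma)$, then there are a countable dictionary in $\ell^2$ and a run with $x^0\in A_1(\mathcal D)$ such that $\|x^n\|\ge\kappa(n+1)^{-\alpha}$ for all $n$.*

*Proof.* (a) Let $\mu=2\alpha$, $p=2\mu/(1-\mu)$ and $M=M(\mu)<1-\gamma/2$. Choose $\eta>0$ and $B\ge1$ with

$$1-\gamma/2-\eta\ge(1+\eta)M,\qquad(1+2/B)^p\le1+\eta.$$

Fix $n$ with $x^n\ne0$, and put $\theta_k=d_k/\|x^k\|$ for $k\le n$. These numbers are positive, since the iterates lie in the closed span of $\mathcal D$. We have $\|x^0\|\le1$ and

$$\|x^{k+1}\|^2=\|x^k\|^2\big(1-\gamma(2-\gamma)\theta_k^2\big).\tag{3.1}$$

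Let $N\le n$ minimize $\theta_k$, and put $L=\|x^N\|/\theta_N$. Let $b_0=B$ and $b_{k+1}=b_k+c_k$ for $k<N$. Define $Y$ and $d$ by piecewise linear interpolation of the values $x^k$ and $d_k$ at $b_k$ ($k\le N$), with value zero at $0$ and on $[b_N+L,\infty)$.

The nonzero values of $Y'$ are $x^0/B$, the vectors $-g_j$, and $-x^N/L$. Each has inner product at most $d_k$ in absolute value with $x^k$. For the first this follows from $x^0\in A_1(\mathcal D)$, and for the last from $\theta_N\le\theta_k$. So Lemma 2.5 applies. We split the integral (2.6) into three parts.

The interval $[0,B]$ contributes at least $-2B^{p+1}$.

On $[b_k,b_{k+1}]$, the function $-\langle Y',Y\rangle=d_k-(b-b_k)$ lies in $[-d_k,d_k]$ and has mean $(1-\gamma/2)d_k$. This interval contributes at least

$$\gamma d_kb_k^p\Big[\Big(1-\frac\gamma2-\eta\Big)d_k-(1+\eta)M\frac{d_k+d_{k+1}}2\Big]\ge\frac\gamma4(1+\eta)M\,b_k^p(d_k^2-d_{k+1}^2).$$

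Since $b_k$ increases, the sum over $k<N$ is at least $-b_N^pd_N^2$.

On $[b_N,b_N+L]$ we have $-\langle Y',Y\rangle=d$. The contribution is $(1-M)T$, where

$$T:=\int_{b_N}^{b_N+L}d(b)b^p\,db\ge\|x^N\|^2\max\Big\{\frac{b_N^p}2,\frac{L^p}{(p+1)(p+2)}\Big\}.$$

Thus (2.6) gives $(1-M)T\le2B^{p+1}+2\theta_N^2T$. If $\theta_N^2\le(1-M)/4$, then $\|x^N\|^2L^p\le C$, that is, $\theta_N\ge\kappa\|x^N\|^{1/\mu}$. Otherwise this bound is trivial. Therefore $\theta_n\ge\theta_N\ge\kappa\|x^n\|^{1/\mu}$. By (3.1), $\|x^n\|^{-2/\mu}$ increases by at least a fixed amount at each step, which proves (a).

(b) By (2.3) and Lemma 2.4(a), there are $\mu<2\alpha$ and a smooth $K\in\mathcal K_\mu$ with $m:=\mu K(0)>1-\gamma/2$. Take orthonormal vectors $e_k$ orthogonal to its curve $R$, and put

$$x^k=R(t_k)+D_ke_k,\qquad D_k=e^{-(1+\mu)t_k},\qquad t_{k+1}=t_k+\xi_ke^{-2t_k}.$$

Below, $o(1)$ refers to $t_0\to\infty$ and is uniform in the indices. For bounded $\xi_k\ge0$,

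$$\|x^k\|^2-\|x^{k+1}\|^2=(2m\xi_k+o(1))D_k^2,\qquad c_k^2:=\|x^k-x^{k+1}\|^2=(2+o(1))D_k^2.$$

By the intermediate value theorem we can choose $\xi_k=\frac{2-\gamma}{\gamma m}+o(1)$ successively so that $\|x^k\|^2-\|x^{k+1}\|^2=\frac{2-\gamma}\gamma c_k^2$. For $g_k=(x^k-x^{k+1})/c_k$, this identity says that $c_k=\gamma\langle x^k,g_k\rangle$. Hence

$$\langle x^k,g_k\rangle=\Big(\frac{\sqrt2}\gamma+o(1)\Big)D_k,\qquad\langle x^k,g_{k-1}\rangle=(1-\gamma)\Big(\frac{\sqrt2}\gamma+o(1)\Big)D_k.$$

For $j\ne k-1,k$, formula (2.5) gives

$$|\langle x^k,g_j\rangle|\le\frac{D_k\,\xi_je^{-2t_j}e^{(1-\mu)t_{j+1}}}{c_j}=\Big(\frac{1-\gamma/2}m\cdot\frac{\sqrt2}\gamma+o(1)\Big)D_k.$$

So for large $t_0$, the sequence $(x^k)$ is a run for $\{\pm g_j\}$. Since $e^{2t_k}\asymp k+1$, we have $\|x^k\|^2\ge\kappa(k+1)^{-\mu}$. Lemma 2.2(i) gives $|\langle x^k,x^0\rangle|\le CD_k$, and Lemma 3.4 completes the proof. $\square$

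**Theorem 3.6.** *Let $\alpha>\alpha(0)$. There is $\kappa>0$ such that, for every rule as in Condition 3.3, there are a countable dictionary in $\ell^2$ and a run with $x^0\in A_1(\mathcal D)$ satisfying*

$$\|x^n\|\ge\kappa(n+1)^{-\alpha}\qquad(n\ge0).$$

*Consequently, the supremum in Problem 2 equals $\alpha(0)$.*

*Proof.* Apply Lemma 2.6 with $\mu'=2\alpha$. Multiplying all $V_i$ by a small constant leaves the $\ell_i$ unchanged. So we may assume that, on the $i$-th segment,

$$\|G_i\|\le\tfrac1{10},\qquad8d\le\delta\Theta^{-2i}\ell_i,\qquad288\,d<\ell_{i+1}/2.\tag{3.2}$$

*Construction.* We proceed in rounds, each of which creates one pair $\pm g$ of dictionary elements. A round starts at a point $x=v+z$, where $v$ lies on the current segment $i$ and $z\ne0$ is orthogonal to all $V_j$. Initially $i=0$, $v=V_0$ and $\|z\|=1$.

If $v=V_{i+1}+\delta_i(v_i-V_{i+1})$ with $\delta_i\le\delta\Theta^{-2i}$, we first fix this $\delta_i$ and replace $i$ by $i+1$. Values $\delta_i$ that are never fixed are taken to be zero.

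Put $d=\langle v,G_i\rangle$. Take a unit vector $e$ orthogonal to all $V_j$ and to all vectors used so far, and define

$$g=G+u,\qquad u=\rho\frac z{\|z\|}+se,\qquad(G,\rho)=\begin{cases}(G_i,1/6)&\text{if }\|z\|\le2d,\\(0,2/3)&\text{otherwise,}\end{cases}$$

where $s>0$ makes $\|g\|=1$. The round and the vector $g$ are called *active* in the first case and *idle* in the second. In both cases

$$J:=\langle x,g\rangle=\max\{d+\tfrac16\|z\|,\ \tfrac23\|z\|\}.$$

Write

$$x(c)=x-cg,\qquad z(c)=z-cu=\lambda z-cse,\qquad\lambda=1-c\rho/\|z\|.$$

Note that $z(c)\ne0$. The function $c-\frac23\|z(c)\|$ is strictly increasing. Let $\bar c>0$ be the point where it equals $J$.

In an idle round, $\bar c=\frac43\|z\|$, $\|z(\bar c)\|=\|z\|$, and $\lambda>0$ on $[0,\bar c]$. In an active round, $\bar c\le3J+2\|z\|\le8d$. There we also have $s\ge0.98$, so $\|z(\bar c)\|\ge0.98\bar c$ and $d\le0.35\bar c$. In both cases,

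$$d+\bar c\,\|G\|/10\le\tfrac12\|z(\bar c)\|.\tag{3.3}$$

We present $g$ to the rule, and let $c$ be the net coefficient of $g$ accumulated in this round. While $c<0$ we present $g$ again, and while $c>\bar c$ we present $-g$. The round ends after the first step that leaves $0\le c\le\bar c$, and the next round starts at $x(c)$. By (3.2), no round ends with $v$ beyond $V_{i+1}$. Let $\mathcal D$ consist of all the pairs created. We must show that every presented vector is a maximizer.

*An invariant.* Call a created vector $g'=G'+u'$, with parameter $\rho'$, *settled* at $x(c)$ if $|\langle z(c),u'\rangle|\le\rho'\|z(c)\|$. We claim that, for $0\le c\le\bar c$, every $g'$ is either settled, or is active and satisfies

$$\langle z(c),u'\rangle<0,\qquad\langle x(c),g'\rangle\ge-\tfrac23\|z(c)\|.\tag{3.4}$$

We argue by induction on the rounds. A vector created later is settled, because its new direction is orthogonal to $z(c)$. For $g$ itself, the claim follows from $\langle z(c),u\rangle\le\rho\lambda\|z\|\le\rho\|z(c)\|$ and the definition of $\bar c$.

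For an earlier $g'$ we have $\langle z(c),u'\rangle=\lambda\langle z,u'\rangle$ and $|\lambda|\|z\|\le\|z(c)\|$. So an earlier settled vector stays settled. Suppose that $g'$ is not settled at $x$.

**Case 1.** $\lambda<0$. The round is active, and $|\lambda|\|z\|\le c\rho$ gives $|\lambda|\|z\|\le\rho\|z(c)\|/\|u\|$. Since the norms $\|G_j\|$ are nonincreasing, $\|u'\|\le\|u\|$. Hence $g'$ becomes settled.

**Case 2.** $\lambda\ge0$. The number $y=-\langle z,u'\rangle>\|z\|/6$ decreases in this round by $c\rho y/\|z\|\ge c/36$. At the end of the round that created $g'$, it was at most eight times the value of $d$ in that round. A completed segment $j$ has total coefficient at least $\ell_j/2$. By (3.2), $g'$ is therefore settled by the end of the segment following its creation.

So $G'\in\{G_{i-1},G_i\}$, and $m:=\langle v,G'\rangle\ge d/2$ by (2.7). In an active round,

$$(1-\lambda)m=\frac{cm}{6\|z\|}\ge\frac c{24}\ge c\langle G,G'\rangle.$$

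In an idle round $G=0$. In both cases $\langle v-cG,G'\rangle\ge\lambda m$, and so

$$\langle x(c),g'\rangle\ge\lambda\langle x,g'\rangle\ge-\tfrac23\|z(c)\|.$$

Since also $\langle z(c),u'\rangle\le0$, the claim is proved.

*The selections are maximizers.* By the invariant and (2.7), for $0\le c\le\bar c$ and all $g'\in\mathcal D$,

$$|\langle x(c),g'\rangle|\le\max\big\{d+c\|G\|/10+\tfrac16\|z(c)\|,\ \tfrac23\|z(c)\|\big\}.$$

At $c=0$ the right side is $\langle x,g\rangle$. At $c=\bar c$ it is $\langle x(\bar c),-g\rangle$, by (3.3). When $c$ moves a distance $t$ away from $[0,\bar c]$, the inner product with the presented vector grows by $t$, and any other inner product changes by at most $t$. So we have constructed a run.

*The rate.* Since $J\le\frac23\|x\|$, every point $x(c)$ has norm at least $\|x\|/2\ge\kappa q^i$. An active round has coefficient at most $8d$. By (2.7), completing segment $i-1$ thus takes at least $\kappa\Theta^{2i}$ rounds. An iterate $x^n$ in a round on segment $i$ therefore satisfies

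$$\|x^n\|\ge\kappa\Theta^{-2\alpha i}\ge\kappa(n+1)^{-\alpha}.$$

*The starting point.* At the start of a round, $|\langle x,x^0\rangle|\le Cd+\|z\|\le CJ$. Also $J\le\bar c\le\|z(\bar c)\|/s$, and $s\ge\sqrt5/3$. It follows that $|\langle x^k,x^0\rangle|\le Cd_k$ for all $k$, with $C$ independent of the rule. So the number $\varepsilon$ in Lemma 3.4 can be fixed in advance. Carry out the construction with the coefficients $\varepsilon^{-1}\mathcal C_k(\varepsilon x^0,g_0,\dots,g_k)$. Lemma 3.4 then gives the required run.

The last assertion follows from Theorem 3.5(a) and (2.3). $\square$

For a fixed horizon $n$, both lower bounds use only $O(n)$ hyperplanes. They therefore apply to finite families, as in [1], when the size of the family is unrestricted. Theorem 3.6 does not cover randomized rules or rules that inspect unselected dictionary elements.

## 4. Numerical values of the exponents

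**Theorem 4.1.**

(a) *$\alpha(\gamma)\ge\alpha_S(\gamma)$ for $0\le\gamma<2$. Equality holds for $\gamma\ge3/4$, and the inequality is strict for $\gamma\le2/3$.*

(b) *$0.338<\alpha(0)<0.348$.*

*Proof.* (a) Let $K\in\mathcal K_\mu$ and $\tau=\operatorname{artanh}\mu$. Condition (2.1) at $-t$ gives $\mu K(t)-K'(t)\le e^t$. Multiply by $e^{-\mu t}$, integrate over $[0,\tau]$, and bound $K(\tau)$ by Lemma 2.2(i). This yields $\mu K(0)\le M_S(\mu)$, so $\alpha\ge\alpha_S$.

Equality $\mu K(0)=M_S(\mu)$ forces $K$ to be the even function $K_*$ given by

$$(1-\mu)K_*(t)=\begin{cases}2e^{\mu(t-\tau)}\cosh\tau-e^t,&0\le t\le\tau,\\e^{-t},&t\ge\tau.\end{cases}$$

From now on let $\mu=2\alpha_S(\gamma)$. On $[0,\tau]$, the function $\mu K_*$ decreases from $1-\gamma/2$ to $\sinh\tau$. So $\sinh t\le\mu K_*(t)\le\cosh t$ there, which gives (2.1) for $|t|<\tau$. For $|t|>\tau$, (2.1) follows from $(1+\mu)/(1-\mu)=e^{2\tau}$. Since the extrema in (2.2) are attained,

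$$\alpha(\gamma)=\alpha_S(\gamma)\iff K_*\text{ is positive definite}.$$

The function $K_*$ is $C^1$ at $\pm\tau$. As a distribution, $K_*-K_*''$ is a mass $\gamma$ at $0$ plus the density $2e^{\tau+\mu(|t|-\tau)}$ on $|t|<\tau$. With $\epsilon=\mu\tau$,

$$(1+\xi^2)\widehat K_*(\xi)=\gamma+4\tau e^\tau I(\xi\tau),\tag{4.1}$$

where

$$I(x)=\int_0^1e^{-\epsilon(1-y)}\cos(xy)\,dy=\frac{x\sin x+\epsilon\cos x-\epsilon e^{-\epsilon}}{x^2+\epsilon^2}.$$

The function $M_S$ increases on $(0,0.62]$. Indeed, with $E=2e^{-\mu\tau}\cosh\tau$, its logarithmic derivative there is $\frac1{\mu(1-\mu)}-\frac{\tau E}{E-1}>4-2$. Moreover,

$$M_S(0.435)=0.626\ldots,\qquad M_S(0.455)=0.664\ldots,\qquad M_S(0.62)>1.$$

**Case 1.** $\gamma\ge3/4$. Then $\mu<0.435$, so $\epsilon<0.21$ and $4\tau e^\tau<3$. It suffices to show $I\ge-1/4$. On $[0,\pi/2]$ the integrand is nonnegative. For $x\ge\pi/2$ it suffices that $x\sin x+x^2/4\ge0.42$. This is clear on $[\pi/2,\pi]$. For $x\ge\pi$ it follows from $\min_{x\ge\pi}(\sin x+x/4)=0.146\ldots$. Hence (4.1) is nonnegative.

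**Case 2.** $\gamma\le2/3$. Then $0.455<\mu<0.62$, so $\tau e^\tau>0.8$ and $\epsilon<1/2$. Thus $I(3\pi/2)\le-2/(3\pi)$, and (4.1) is less than $\frac23-\frac{6.4}{3\pi}<0$ at $\xi=3\pi/(2\tau)$.

(b) The upper bound is (2.3). For the lower bound, let $K\in\mathcal K_\mu$ with $\mu K(0)=1$. The Fourier series of $x^2$ on $[-\pi,\pi]$ gives

$$x^2\ge\frac{\pi^2}3-4\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\cos jx\qquad(x\in\mathbb R).$$

Put $x=1.4\,\xi$ and integrate against the spectral measure, which has mass $1/\mu$ and second moment $1$. By Lemma 2.2(i), $\sum(-1)^{j+1}j^{-2}\Delta(1.4j)\ge0$. Therefore

$$1.96\ge\frac{\pi^2}{3\mu}-\frac4{1-\mu}\sum_{j\ge1}\frac{(-1)^{j+1}e^{-1.4j}}{j^2}\ge\frac{\pi^2}{3\mu}-\frac{0.932}{1-\mu}.$$

The right side decreases in $\mu$ and exceeds $1.98$ at $\mu=0.676$. Hence $\mu(0)>0.676$. $\square$

Table 1 lists some values. The case $\gamma=1$ recovers the exponent of [7, 13]. The first column shows the gain from positive definiteness, a constraint that (1.2) does not use.

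| $\gamma$ | $0$ | $3/4$ | $1$ | $3/2$ |
|---|---|---|---|---|
| $\alpha_S(\gamma)$ | $0.305\ldots$ | $0.217\ldots$ | $0.182\ldots$ | $0.103\ldots$ |
| $\alpha(\gamma)$ | in $(0.338,\,0.348)$ | $0.217\ldots$ | $0.182\ldots$ | $0.103\ldots$ |

TABLE 1. The exponent from (1.2) and the sharp exponent.

For $\gamma\le2/3$ we have no formula for $\alpha(\gamma)$ simpler than (2.2). We also leave open whether the rate $n^{-\alpha(\gamma)}$ holds at the endpoint itself.
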